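# The Size of Linear and Semidefinite Programs That Solve Almost All Instances of a Location Problem

Claude

*Autonomous unpublished manuscript*

We consider the location problem of choosing $K$ vertices of an $n$-vertex graph to cover the most edges, where $K=\lfloor n^\alpha\rfloor$ and $1/2<\alpha<1$ is fixed. A formulation is a linear or semidefinite relaxation whose constraints depend only on $n$ and $K$, so that the graph enters through the objective. We show that, for some $c=c(\alpha)>0$, every semidefinite formulation of size at most $\exp(c\,n^{2\alpha-1}/\ln n)$ overestimates the optimum for almost all graphs. We also give a linear formulation of size $\exp(O(n^{2\alpha-1}\ln^8 n))$ whose value is exact for almost all graphs. Thus the exponent $2\alpha-1$ is the correct one for both kinds of program.

---

Cornuejols, Nemhauser and Wolsey [7] studied the following case of the $K$-facility location problem. Given a graph $G=(V,E)$ on $n$ vertices, let $z_G(S)$ be the number of edges with an end in $S$, and find

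$$Z(G)=\max\{z_G(S): S\subseteq V,\ |S|=K\}. \tag{1}$$

They proved that the standard linear relaxation of (1) is exact for almost all graphs when $K\le n^\alpha$, $\alpha<1/6$. They also proved that it almost always fails when $n/2\le K<n-(2+\delta)\log_2 n$. They read the first result as evidence that large random location problems are easy. The second does not refute this view, since it concerns a single relaxation, which additional variables, valid inequalities or semidefinite constraints might repair.

We determine how large such a repair must be when $K=\lfloor n^\alpha\rfloor$, $1/2<\alpha<1$, and the constraints are chosen independently of the graph. Our main result is Theorem 2 of Section 5. It says that any semidefinite formulation of size at most $\exp(c\,n^{2\alpha-1}/\ln n)$ has a gap on almost every graph. In particular, no linear or semidefinite formulation of polynomial size is exact on even one percent of the graphs, once $n$ is large. Theorem 1 of Section 3 gives a linear formulation, exact for almost all graphs, whose size matches this bound up to a power of $\ln n$ in the exponent.

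The results are asymptotic and concern exact solution, since the gap that we exhibit is a vanishing fraction of $Z(G)$. They do not bound the running time of arbitrary algorithms, or of methods that select cuts from a larger family after seeing the graph. We make no claim for $\alpha\le 1/2$ or for $K$ proportional to $n$.

## 1. FORMULATIONS OF THE COVERING PROBLEM

Let $\chi(S)$ be the 0-1 vector, indexed by all pairs of vertices, that marks the pairs meeting $S$. A *formulation of size $R$* is a set $P$ in the unit cube with two properties:

- $P$ contains $\chi(S)$ for every $K$-set $S$.
- $P$ is an affine image of the intersection of an affine space with the cone of $R\times R$ positive semidefinite matrices.

It is *linear* if the matrices are required to be diagonal. Its value is

$$Z_P(G)=\sup\Big\{\sum_{e\in E}x_e : x\in P\Big\}\ \ge\ Z(G).$$

Confining a relaxation to the unit cube adds at most $n^2$ to its size and can only tighten it. The relaxation of [7], written for all pairs of vertices, is a linear formulation of size $O(n^2)$. Applying $k$ rounds of the Sherali-Adams or Lasserre hierarchy to it gives a formulation of size $n^{O(k)}$.

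A property holds for *almost all graphs* if the fraction of $n$-vertex graphs having it tends to one. We write "whp" for "with probability $1-o(1)$." The letters $c,C$ denote positive constants that depend only on $\alpha$ unless stated otherwise, and that may change from line to line.

Ahn, Cooper, Cornuéjols and Frieze [1] analyzed the standard relaxation in other random location models. Worst-case bounds on the size of arbitrary formulations are proved in [11, 15]. Average-case bounds for linear formulations of other problems are proved in [4, 6], and bounds for the sum-of-squares hierarchy on random inputs in [3, 12]. We know of no earlier superpolynomial bound for (1) on random graphs.

The closest work in method is the preprint [9]. It bounds nonnegative and semidefinite rank by a separating matrix built from bounded independence and noise, and our use of noise is modeled on that rank bound. Our distribution does not have bounded independence, so we prove the estimate that we need (Lemma 7) from scratch. That lemma may overlap with estimates in [9]. We also use the ideas of truncating a planted density [3], of planting a good solution without detection [2], and of matching moments in a hidden direction [8].

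We begin with the factorization theorem of [11, 13], rescaled in the manner of [5].

**LEMMA 1.** *Let $P$ have size $R$ and let $z^+\le n^2$. There are positive semidefinite matrices of a common order at most $R+1$, one $B_S$ for each $K$-set and one $A_G$ for each graph with $Z_P(G)\le z^+$, such that*

$$z^+-z_G(S)=\operatorname{tr}(A_GB_S),\qquad \operatorname{tr}B_S\le R+1,\qquad \operatorname{tr}A_G\le n^2 .$$

*Proof.* Pass to the smallest face of the cone that contains the feasible set, so that the program is strictly feasible. By duality, $z^+$ minus the objective equals $\operatorname{tr}(AX)+a$ on the affine space, for some $A\succeq0$ and $a\ge0$. Put $A_G=\operatorname{diag}(A,a)$ and $B_S=\operatorname{diag}(X_S,1)$, where $X_S$ is a feasible matrix mapped to $\chi(S)$.

Restrict to the span of the ranges of the $B_S$. Choose a convex combination of the $B_S$ with largest determinant, and change basis to make it the identity. First-order optimality gives $\operatorname{tr}(B_S-I)\le0$. Also $\operatorname{tr}A_G$ is now a convex combination of the numbers $z^+-z_G(S)$. ∎

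## 2. A NEARLY OPTIMAL SOLUTION IN A RANDOM GRAPH

Fix $1/2<\alpha<1$ and put

$$K=\lfloor n^\alpha\rfloor,\quad L=\ln n,\quad \Delta=\sqrt{n/L},\quad \rho=K/\Delta,\quad \Lambda=\sqrt K\,L^2 .$$

Each of $\rho$, $\sqrt K/\rho$ and $\Delta/\Lambda$ is at least a positive power of $n$. Near the $K$th largest degree, about $\rho$ vertices share each degree. We will see that about $\rho^2$ vertices are hard to decide, and that they are worth about $\rho^3$ edges.

Let $J_{ij}=1$ if $ij\in E$, let $J_{ij}=-1$ for the other pairs, and let $J_{ii}=0$. Call the vertices of $S$ *open* and the others *closed*, and let $y$ be the indicator vector of the closed vertices. Then

$$z_G(S)=|E|-\tfrac12\tbinom{n-K}{2}-\tfrac12F(y),\qquad F(y)=\sum_{i<j}J_{ij}y_iy_j .$$

Hoeffding's inequality, a net on the sphere and a union bound show that whp

$$\text{for all }k,\text{ every principal }k\times k\text{ submatrix of }J\text{ has norm at most }C\sqrt{kL}. \tag{2}$$

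Let $D_i=\sum_jJ_{ij}$. Let $\theta$ and $\tau$ be the largest possible values of $D_1$ for which $n\Pr(D_1\ge\theta)\ge K$ and $n\Pr(D_1\ge\tau)\ge KL^2$, respectively. Define

$$W=\{i:D_i\ge\tau\},\qquad W_0=\Big\{i\in W:\sum_{j\notin W}J_{ij}\ge\tau+2\Lambda\Big\}.$$

**LEMMA 2.** *Whp the following hold.*

*(a) $|W|\le2KL^2$ and $|W_0|\ge KL^2/2$. Both $V-W$ and $W-W_0$ have at least $\rho\Lambda$ vertices, and $W_0$ contains every $i$ with $D_i\ge\theta-\Delta$.*

*(b) There are $K+O(\sqrt K L)$ vertices with $D_i\ge\theta$. Every interval $I\subseteq[\theta-\Delta,\theta+\Delta]$ of length at least $\sqrt K$ contains $\Theta(\rho|I|)$ of the $D_i$.*

*(c) $|\sum_{j\in W}J_{ij}|\le\Lambda$ for every $i$.*

*Moreover, replacing the entries of $J$ inside $W_0$ by new independent signs, while keeping $W$ and $W_0$, changes the law of $(J,W,W_0)$ by $o(1)$ in total variation.*

*Proof.* By Stirling's formula, $n\Pr(D_1=x)$ is $\Theta(\rho)$ for possible values $x$ within $2\Delta$ of $\theta$, and $\Theta(\rho L^2)$ within $\Delta$ of $\tau$. In particular $\tau<\theta-2\Delta$.

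Conditioning on the one entry shared by two vertices shows that the number of $D_i$ in an interval contained in $[\tau,\infty)$ has variance at most its mean plus $O(\rho^2L^4)$. Chebyshev's inequality, applied to $[\theta,\infty)$ and to $O(\Delta/\sqrt K)$ intervals of length $\sqrt K/2$, gives (b). It also shows that whp $[\tau,\infty)$ and $[\tau+3\Lambda,\infty)$ each contain $(1+o(1))KL^2$ of the $D_i$, and that $[\tau,\tau+\Lambda)$ contains at least $\rho\Lambda$ of them.

The set $\{j\ne i:D_j-J_{ij}\ge\tau+1\}$ is independent of row $i$. It is contained in $W$, and omits from $W$ only $i$ and vertices with $D_j=\tau$. Whp there are fewer than $\sqrt K$ of these. Hoeffding's inequality now gives (c), and (a) follows from (c) and the preceding counts.

Condition on $W$, with $|W|\le 2KL^2$, and on the entries not inside $W$. This determines $W_0$. The remaining entries are independent signs conditioned on the increasing event that $D_i\ge\tau$ throughout $W$. By Harris's inequality, whp $\sum_{j\in W-W_0}J_{ij}\ge-\Lambda$ for all $i\in W_0$.

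Now condition also on all entries not inside $W_0$, assuming this last event. Each $i\in W_0$ has $\sum_{j\notin W_0}J_{ij}\ge\tau+\Lambda$. Hence the entries inside $W_0$ are independent signs conditioned on an event of probability $1-o(1)$. ∎

From now on we work with the resampled matrix. Let $\mathcal F_0$ consist of $W$, $W_0$ and the entries not inside $W_0$.

We construct a solution by shrinking a window $W_t$ of undecided vertices. First close $V-W_0$. For $i\in W_t$, let $h_t(i)$ be the sum of $J_{ij}$ over the vertices $j$ closed so far. Ties in all rankings are broken by vertex label. Let $N_1$ be the power of two in $(K/2L,K/L]$, and let $N_t=2^{1-t}N_1$.

- *Step 0.* Rank $W_0$ by decreasing $h_0$. Open the first $K-N_1/2$ vertices, keep the next $N_1$ as $W_1$, and close the rest.
- *Step $t$, for $1\le t<\nu$.* Rank $W_t$ by decreasing $h_t$. Open the first quarter, close the last quarter, and keep the rest as $W_{t+1}$.
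- *Step $\nu$.* Open the first half of $W_\nu$ in label order, and close the other half.

Here $\nu$ is defined by $C_1\rho^2\le N_\nu<2C_1\rho^2$, where $C_1$ is a large constant. Call the resulting solution $S^0$, with vector $y^0$. Let $t(i)$ be the step that decides $i$. Let $\varepsilon_i=1$ if $i\in S^0$ and $\varepsilon_i=-1$ otherwise.

Let $O_t$ be the set closed at step $t$. For $i\in W_{t+1}$ put $\xi_t(i)=\sum_{j\in O_t}J_{ij}$. For the other $i\in W_0$, let $\xi_t(i)$ be an auxiliary independent sum of $|O_t|$ signs. The sizes $|O_t|$ are determined by $|W_0|$, so all the $\xi_t(i)$ are independent given $\mathcal F_0$. Put

$$X_t(i)=h_0(i)+\xi_0(i)+\cdots+\xi_{t-1}(i),\qquad i\in W_0 .$$

Thus $X_t=h_t$ on $W_t$. Let $\theta^*$ be the $K$th largest value of $X_\nu$, and define

$$w_i=\varepsilon_i\,(h_{t(i)}(i)-\theta^*),\qquad \Phi(y)=F(y)-\theta^*\sum_iy_i .$$

**LEMMA 3.** *There is a constant $c_0>0$ such that, for every sufficiently large $C_1$, whp $\theta^*=\theta+O(\Lambda)$ and the following hold for $1\le t<\nu$.*

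*(a) $w_i\ge c_0N_t/\rho$ if $t(i)=t$, and $w_i\ge c_0N_1/\rho$ if $t(i)=0$.*

*(b) $|h_t(i)-\theta^*|\le CN_t/\rho$ for $i\in W_{t+1}$.*

*(c) $\sum_{i\in W_{t+1}}|\xi_t(i)|\le N_t^{3/2}$ and $\max_i|\xi_t(i)|\le C\sqrt{N_tL}$. Also $\max_i|\xi_0(i)|\le\Lambda$.*

*Proof.* Part (c) follows from the inequalities of Chebyshev and Hoeffding. The constants in the rest of the proof do not depend on $C_1$. The *rank* of a vertex at time $t$ is its position in $W_0$ in decreasing order of $X_t$.

Whp $D_i$ and all the $X_t(i)$ lie within $\Lambda$ of $h_0(i)$, for every $i\in W_0$. Since $\Lambda=o(N_1/\rho)$, Lemma 2(b) gives $\theta^*=\theta+O(\Lambda)$ and the second assertion of (a). It also gives two facts about ranks at every time. Ranks within $N_1$ of $K$ correspond to values $\theta+O(\Delta/L)$. Vertices opened at step 0 have rank at most $K-0.4N_1$, and those closed at step 0 have rank at least $K+0.4N_1$.

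*Density.* Let $I\subseteq[\theta-\Delta,\theta+\Delta]$ have length $\sqrt K$, and let $Y$ count the $i\in W_0$ with $D_i\in I$. For all but an $o(1)$ fraction of outcomes of $\mathcal F_0$, the conclusions of Lemma 2 have conditional probability $1-o(1)$. Condition on such an outcome. Then $\mathbb EY\ge c\rho\sqrt K$. Since two vertices share only one sign, $\mathbb EY^2\le \mathbb EY+2(\mathbb EY)^2$. The Paley-Zygmund inequality gives $\Pr(Y\ge\mathbb EY/2)\ge1/12$, so also $\mathbb EY\le C\rho\sqrt K$.

Both $D_i-h_0(i)$ and $X_t(i)-h_0(i)$ are sums of $|W_0|-O(K)$ signs. By Stirling's formula, the probabilities that two such sums take possible values at distance at most $\sqrt K$ agree up to a factor $1+o(1)$ and an additive $O(n^{-10})$. Summing over $i$ and applying Chernoff's bound, we find that whp

$$\text{for each }t\ge1,\text{ every possible value of }X_t\text{ within }\Delta/2\text{ of }\theta\text{ is taken }\Theta(\rho)\text{ times.} \tag{3}$$

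*Drift.* For $1\le s<t$, the difference $X_t(i)-X_s(i)$ is a sum of at most $N_s/2$ signs. Given $X_s$, the expected number of vertices that cross a level $x$ between these times is at most $\sum_i\exp(-(X_s(i)-x)^2/N_s)$. By (3) and Chernoff's bound, whp

$$\big|\#\{i:X_t(i)\ge x\}-\#\{i:X_s(i)\ge x\}\big|\le C\rho\sqrt{N_s}\qquad(|x-\theta|\le\Delta/4). \tag{4}$$

By (3) and (4), the $K$th largest value of $X_t$ is $\theta^*+O(\sqrt{N_t})$.

*Ranks.* Fix a small constant $\beta>0$. Call a vertex decided at step $s\ge1$ *erratic* if $\max_{t>s}|X_t(i)-X_s(i)|>\beta N_s/\rho$. Given the past, the vertices decided at step $s$ are erratic independently, each with probability at most $2\exp(-\beta^2N_s/\rho^2)$. The expected total is $O(\rho^2/\beta^2)$. For large $C_1$, Chebyshev's inequality at each step shows that whp at most $N_\nu/1000$ vertices are erratic.

We claim that, at time $t$, the vertices opened by step $t$ have rank at most $K-0.24N_t$, those closed have rank at least $K+0.24N_t$, and those kept have rank within $0.26N_t$ of $K$.

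Assume this for the earlier steps. By (3) and (4), a nonerratic vertex opened at step $s$, where $1\le s<t$, has rank at time $t$ at most

$$K-0.24N_s+C(\beta N_s+\rho\sqrt{N_s})\le K-0.2N_s\le K-0.4N_t ,$$

provided $\beta$ is small and $C_1$ is large. The symmetric statement holds for closed vertices. Exactly $K-N_t/2$ vertices were opened before step $t$. Hence, for $|k|\le0.3N_t$, the first $K+k$ ranks contain $N_t/2+k$ members of $W_t$, up to an error of $N_t/1000$. This proves the claim.

Finally, (3) converts ranks into values. Since $\sqrt{N_t}\le N_t/(\rho\sqrt{C_1})$, we obtain (a) and (b). ∎

Fix such a $C_1$ with $C_1\ge(16/c_0)^2$. Parts (b) and (c) give, for $2\le t\le\nu$,

$$\sum_{t(i)=t}|w_i|\le CN_t^2/\rho,\qquad \max_{t(i)=t}|w_i|\le C\big(N_t/\rho+\sqrt{N_tL}\big). \tag{5}$$

Let $\mathcal F$ consist of $\mathcal F_0$ and all the $\xi_t(i)$. It determines the whole construction. For $i\in W_{t+1}$, call $(J_{ij})_{j\in O_t}$ a *block*. Given $\mathcal F$, each block is uniform subject to its sum $\xi_t(i)$, the other entries inside $W_0$ are uniform signs, and all these blocks and entries are independent.

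**LEMMA 4.** *Whp every 0-1 vector $y$ that differs from $y^0$ exactly on a set $U\subseteq W_1$ satisfies*

$$\Big|\Phi(y)-\Phi(y^0)-\sum_{i\in U}w_i\Big|\le\frac{c_0\,\sigma(U)}{2\rho}+C\rho^3,\qquad\text{where }\ \sigma(U)=\sum_{i\in U}N_{t(i)}. \tag{6}$$

*In particular, $\Phi(y)\ge\Phi(y^0)-C\rho^3$ for all such $y$.*

*Proof.* With $\delta=y-y^0$, the quantity inside the absolute value is

$$Y=\sum_{t(j)<t(i)}J_{ij}\delta_jy_i+\sum_{t(i)=t(j),\ i<j}J_{ij}(y_iy_j-y^0_iy^0_j),$$

where $i,j$ range over $W_1$. At most $\sigma(U)$ coefficients are nonzero. They are $\pm1$, and within a block they are equal.

Condition on $\mathcal F$. By Lemma 3(c), $|\mathbb EY|\le4\sum_{j\in U}\sqrt{N_{t(j)}}\le\lambda\sigma(U)$, where $\lambda=c_0/4\rho$. Hoeffding's bound, which also holds for sampling without replacement [14], gives $\mathbb Ee^{\pm\lambda(Y-\mathbb EY)}\le e^{\lambda^2\sigma(U)/2}$. So (6) fails for $U$ with probability at most $2\exp(-\lambda^2\sigma(U)/2-C\lambda\rho^3)$. Since

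$$\sum_Ue^{-\lambda^2\sigma(U)/2}\le\exp\Big(\sum_tN_te^{-\lambda^2N_t/2}\Big)=e^{O(\rho^2)},$$

a union bound proves (6) when $C$ is large. The last assertion follows from Lemma 3(a) and from (5) with $t=\nu$. ∎

Put $\omega_i=\varepsilon_i((Jy^0)_i-\theta^*)$. For every 0-1 vector $y=y^0+\delta$,

$$\Phi(y)-\Phi(y^0)=\sum_i\omega_i|\delta_i|+\tfrac12\delta^TJ\delta. \tag{7}$$

**LEMMA 5.** *Whp $|\omega_i-w_i|\le C\sqrt{N_{t(i)}L}$ for all $i\in W_1$, and $\omega_i\ge cN_1/\rho$ for all $i\notin W_1$.*

*Proof.* If $t(i)=t$, then $\omega_i-w_i=\varepsilon_i\sum_{j\in W_t}J_{ij}y^0_j$. No two terms lie in the same block, so the terms are independent given $\mathcal F$. The mean has absolute value at most $4\sqrt{N_t}$ if $t\ge1$, and at most $\Lambda$ if $t=0$. Hoeffding's inequality and Lemma 3(a) settle all $i\in W_0$.

For $i\notin W_0$ we have $D_i<\theta-\Delta$. It therefore suffices to show that $a_i=\sum_{j\in S^0}J_{ij}$ is $o(\Delta)$.

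Let $i,i'$ both lie in $V-W$ or both lie in $W-W_0$. Consider rows $i,i'$ in the columns $W-\{i,i'\}$. Rearranging this submatrix while keeping its row and column sums preserves $W$, $W_0$ and $h_0$, and hence $S^0$. Given those sums and all other data, the arrangement is uniform. Thus $(a_i-a_{i'})/2$ is the sum of a sample, without replacement, of at most $K$ signs from a population whose total is half the difference of the row sums. By Lemma 2(c) and Hoeffding's inequality, whp $|a_i-a_{i'}|\le3\Lambda$ for all such pairs.

Each of the two classes has at least $\rho\Lambda$ vertices. By (2), the average of $a_i$ over either class has absolute value at most $C(KL+K^2L/\rho\Lambda)^{1/2}=o(\Delta)$. ∎

## 3. A LINEAR FORMULATION THAT IS ALMOST ALWAYS EXACT

A *conjunction* is a product of factors $y_i$ and $1-y_i$, regarded as a function on $K$-sets. Let $\mathcal C_q$ be the cone generated by the conjunctions with at most $q$ factors, where $q\ge2$. Consider the linear functionals that are nonnegative on $\mathcal C_q$ and map the constant 1 to 1. Their values on the coordinates of $\chi$ form a linear formulation $P_q$ of Sherali-Adams type [17], of size at most $(2n+1)^q$. If $Z(G)-z_G$ belongs to $\mathcal C_q$, then $Z_{P_q}(G)=Z(G)$.

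The sampling step in the next proof is in the spirit of [10].

**THEOREM 1.** *Let $1/2<\alpha<1$ and $K=\lfloor n^\alpha\rfloor$. For some $q=O(\rho^2L^6)$, almost all graphs satisfy $Z_{P_q}(G)=Z(G)$. The size of $P_q$ is $\exp(O(n^{2\alpha-1}\ln^8n))$.*

*Proof.* Let $r=\lceil\rho^2L^5\rceil$, and call the window with size in $[r,2r)$ the *core*. Divide the other vertices into $O(L)$ groups. There is one group for each earlier step $t\ge1$, one for the vertices opened at step 0, and a last one for the closed vertices outside $W_1$. Let $n_i$ be the size of the group of $i$, except that $n_i=K$ in the last group. By Lemmas 3 and 5, every $i$ outside the core has

$$n_i\ge r,\qquad \omega_i\ge c\,n_i/(\rho L),\qquad \omega_i\ge\omega:=c\,r/\rho. \tag{8}$$

Let $\Phi^*$ be the minimum of $\Phi$ over $K$-sets. We must show that $\Phi-\Phi^*\in\mathcal C_q$.

*A decision tree.* Given a $K$-set with vector $y^0+\delta$, read all coordinates in the core. Let $\delta'$ be the part of $\delta$ read so far. While some unread $i$ has $|(J\delta')_i|>\omega_i/2$, read the first such $i$.

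Whp the tree reads fewer than $4r$ coordinates. Otherwise its first $4r$ vertices would satisfy

$$\sum_i\Big|\sum_{j\text{ read before }i}J_{ij}\delta_j\Big|\ge r\omega .$$

But Hoeffding's inequality and a union bound over the at most $(6n)^{4r}$ choices of vertices, values $\delta_j$ and signs bound the left side by $Cr^{3/2}\sqrt L=o(r\omega)$.

Fix a leaf. Put $y'=y^0+\delta'$, $\delta''=\delta-\delta'$ and $k=\sum_i\delta'_i$. For unread $i$, the function $u_i=|\delta_i|$ is a conjunction with one factor. On the $K$-sets at this leaf, $\sum_i\delta''_i=-k$. Hence (7) gives

$$\Phi(y)-\Phi(y')-|k|\omega/4=\sum_{i\text{ unread}}\omega_i'u_i+\tfrac12\delta''^TJ\delta'' \tag{9}$$

for constants $\omega'_i\ge\omega_i/4$.

*Sampling.* Draw $r$ vertices with replacement from each group. For the last group, draw instead from $S$ and ignore draws outside the group. Let $a_i$ be $\delta''_in_i/r$ times the number of draws of $i$, and let $a'$ be an independent copy of the vector $a$. Then

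$$\mathbb Ea=\delta'',\qquad \mathbb E|a|^2=\sum_{i\text{ unread}}\Big(1+\frac{n_i-1}r\Big)u_i .$$

By (2), with $\lambda=C\sqrt r\,L$, the quantity $\frac\lambda4(|a|^2+|a'|^2)+\frac12a^TJa'$ is nonnegative. For each outcome of the draws it depends on $O(rL)$ coordinates of $y$, and the probability of the outcome is a constant times a conjunction with at most $2r$ factors. So its expectation belongs to $\mathcal C_{O(rL)}$.

This expectation is $\frac12\delta''^TJ\delta''$ plus a combination of the $u_i$ with coefficients at most $\lambda n_i/r$. By (8), $\lambda n_i/r\le\omega_i/4$. Thus the right side of (9) belongs to $\mathcal C_{O(rL)}$.

*Restoring the cardinality.* It remains to show that $\Phi(y')+|k|\omega/4\ge\Phi^*$. Let $W'$ be the window with size in $[\rho^2L^3,2\rho^2L^3)$. By (5) and Lemmas 3 and 5, $|\omega_i|\le C\rho L^3$ on $W'$ and $\omega_i>0$ elsewhere. We make $y'$ feasible by $|k|$ single changes, during which the current deviation $\delta$ from $y^0$ has at most $8r$ nonzero entries.

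Suppose that too many vertices are open; the other case is symmetric. Call an open vertex a candidate if it lies outside $S^0$ or inside $W'$. Relative to $S^0$, more vertices have been opened than closed, and $S^0$ contains half of $W'$. So there are at least $|W'|/2$ candidates. Applying (2) to $|W'|/2$ of them together with the support of $\delta$, we find one with

$$|(J\delta)_i|\le Cr\sqrt{L/|W'|}\le C\rho L^4 .$$

By (7), closing it raises $\Phi$ by at most $C\rho L^4\le\omega/4$, as required.

Multiplying (9) by the conjunction of its leaf and summing over the leaves now shows that $\Phi-\Phi^*\in\mathcal C_q$ with $q=O(rL)$. ∎

The same argument shows that $S^0$ is nearly optimal.

**LEMMA 6.** *Whp $Z(G)\le z_G(S^0)+C\rho^3$.*

*Proof.* Apply (9) to an optimal solution. We obtain $\Phi^*\ge\Phi(y^0+\delta')$, where $\delta'$ has at most $4r$ nonzero entries. Split $\delta'$ into its part $\delta^1$ on $W_1$ and the remainder $\delta^2$. By (2), (7) and Lemma 5, with $\lambda=C\sqrt rL$,

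$$\Phi(y^0+\delta')-\Phi(y^0+\delta^1)\ge\Big(\frac{cN_1}\rho-\lambda\Big)|\delta^2|^2-\lambda|\delta^1||\delta^2|\ge-\frac{C\lambda^2r\rho}{N_1}=-o(\rho^3).$$

Now apply Lemma 4 to $y^0+\delta^1$. ∎

## 4. NOISE AND SQUARES OF LOW DEGREE

In this section functions are defined on a cube $\{-1,1\}^b$ with the uniform measure, and their values are real $R\times R$ matrices. Write $|X|$ for the Frobenius norm, $\langle f,h\rangle=\mathbb E\operatorname{tr}(fh^T)$, and $\|f\|^2=\langle f,f\rangle$. Let $f^{(j)}$ be the part of $f$ of degree $j$, and let $T_tf=\sum_je^{-tj}f^{(j)}$.

The operator $T_t$ averages over random sign changes, so it preserves positive semidefiniteness. For the same reason the hypercontractive inequality [16] extends to matrix values:

$$(\mathbb E|f|^4)^{1/2}\le\sum_j3^j\|f^{(j)}\|^2. \tag{10}$$

**LEMMA 7.** *There is an absolute constant $c>0$ for which the following holds for all large $d$. Let $H$ have symmetric values, with $\|H\|\le1$ and $\langle H,ff^T\rangle\ge0$ for every $f$ of degree at most $d$. Then every $A$ with positive semidefinite values satisfies*

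$$\langle H,T_4A\rangle\ge-\sqrt R\,\exp(-cd/\ln^2d)\,\|A\| .$$

*Proof.* Put $b_i=48(i-1)^22^i$, and let $k$ be the largest integer with $b_k\le d$. Put $\kappa=2^{k+1}/1000$, so that $\kappa\ge cd/\ln^2d$. Define

$$\psi(t)=\max\{-\langle H,T_tA\rangle:\ A\succeq0,\ \|A\|\le1\}\in[0,1].$$

Let $t_0$ maximize $e^{\kappa t}\psi(t)$ on $[0,4]$. If $t_0\le3$ or $\psi(t_0)=0$, then $\psi(4)\le e^{-\kappa}$ and we are done. Otherwise let $A$ attain $\psi(t_0)$. For $0\le s\le t_0$,

$$\psi(t_0)\le\psi(t_0-s)\,\|T_sA\|\le e^{\kappa s}\psi(t_0)\,\|T_sA\| .$$

Differentiating at $s=0$ gives $\sum_jj\|A^{(j)}\|^2\le\kappa$.

*Writing $A$ as an integral of bounded squares.* Let $\phi(s)=\min(1,\max(0,s-1))$, and let $f_u=\phi(A/u)$ for $u>0$, with $\phi$ applied to the eigenvalues. Then $0\preceq f_u\preceq I$, and

$$A=\frac1\gamma\int_0^\infty f_u^2\,du,\qquad \gamma=\int_1^\infty\frac{\phi(s)^2}{s^2}\,ds\ge\frac12 .$$

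Put $m_j=\int_0^\infty u\|f_u^{(j)}\|^2du$. We claim that

$$\sum_jm_j\le\tfrac12,\qquad\sum_jj\,m_j\le\kappa. \tag{11}$$

The first bound follows from $\int_0^\infty u\,\phi(x/u)^2du\le x^2/2$. For the second, the derivative of $x\mapsto\phi(x/u)$ has squared norm $\ln2$ in $L^2(u\,du)$. Hence

$$\int_0^\infty u\,|\phi(X/u)-\phi(Y/u)|^2du\le|X-Y|^2$$

for nonnegative scalars. The inequality extends to positive semidefinite matrices on expanding in the two eigenbases. Finally, $\sum_jj\|f^{(j)}\|^2$ is one quarter of the sum, over the coordinates, of the mean squared change in $f$ when that coordinate is flipped. This proves (11).

*Applying noise to a square.* Let $\partial_Q$ be the formal derivative in the variables of $Q$. Then

$$T_t(ff^T)=\sum_Q(1-e^{-2t})^{|Q|}\,(T_t\partial_Qf)(T_t\partial_Qf)^T. \tag{12}$$

For one variable and $f=X+Yg$, both sides equal $XX^T+YY^T+e^{-t}(XY^T+YX^T)g$. The general case follows one variable at a time.

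Apply (12) over successive time intervals. The result is a sum of squares $hh^T$, indexed by sequences of disjoint sets $Q_1,Q_2,\dots$. The squared Fourier coefficients of the functions $h$ have the following description. Select a set $I$ with weight $|\hat f(I)|^2$, and give its elements independent exponential lifetimes of rate 2. Then $Q_i$ is the set of elements that die in the $i$th interval, and the survivors index the Fourier coefficient of $h$.

Choose $0=s_0<s_1<\dots<s_k$ so that an element dies in $(s_{i-1},s_i]$ with probability $q_i=2^{i-k-2}$. Then $s_i\le2q_i$, so $\kappa s_i\le2^i/1000$. At time $s_i$, *reject* every remaining term with $|Q_i|>b_i$. Terms that are never rejected are continued to time $t_0$.

Doing this for every $f_u$ and integrating gives

$$T_{t_0}A=\Sigma+\sum_{i=1}^kT_{t_0-s_i}A_i,\qquad A_i=\frac1\gamma\int_0^\infty A_{i,u}\,du. \tag{13}$$

Here $\Sigma$ collects the terms never rejected, and $A_{i,u}$ is the sum of the terms from $f_u$ that are rejected at time $s_i$.

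*The rejected terms.* Since $0\preceq A_{i,u}\preceq T_{s_i}(f_u^2)\preceq I$,

$$\|A_i\|^2\le8\iint_{u'<u}\langle A_{i,u},A_{i,u'}\rangle\,du'\,du\le8\int_0^\infty u\,\mathbb E\operatorname{tr}A_{i,u}\,du=8\sum_jm_j\pi_{ij},$$

where $\pi_{ij}$ is the probability of rejection at time $s_i$ when $|I|=j$. As $b_1=0$, we have $\pi_{1j}\le jq_1$. By (11), $\|A_1\|^2\le8/1000$.

For $i\ge2$ put $x=1/(6(i-1))$. Since $q_i=2q_{i-1}$, the variable $(1-2x)^{|Q_{i-1}|}(1+x)^{|Q_i|}$ has mean one. Rejection at time $s_i$ requires $|Q_{i-1}|\le b_{i-1}$ and $|Q_i|>b_i$. By Markov's inequality,

$$\pi_{ij}\le\exp\big(b_{i-1}(2x+4x^2)-b_i(x-x^2)\big)\le\exp\big(48\cdot2^i[-(i-1)x+3(i-1)^2x^2]\big)=e^{-4\cdot2^i}.$$

Together these bounds give

$$\sum_{i=1}^ke^{\kappa s_i}\|A_i\|\le\tfrac12. \tag{14}$$

*The remaining terms.* Let $Y$ be the number of survivors at time $t_0>3$. Since $q_k=1/4$,

$$\mathbb E\,[2^{-|Q_k|}48^Y]=(1-\tfrac18+47e^{-2t_0})^{|I|}\le1 .$$

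Write $\|h\|_*^2=\sum_j48^j\|h^{(j)}\|^2$. The terms from $f_u$ that are never rejected have $|Q_k|\le d$, so together they satisfy $\sum_h\|h\|_*^2\le2^d\|f_u\|^2$.

Split such an $h$ into its part $h'$ of degree at most $d$ and the remainder $h''$. By (10), their $L^4$ norms are at most $\|h\|_*$ and $4^{-d}\|h\|_*$. Since $\langle H,h'h'^T\rangle\ge0$, Hölder's inequality gives $\langle H,hh^T\rangle\ge-3\cdot4^{-d}\|h\|_*^2$. Therefore

$$\langle H,\Sigma\rangle\ge-3\cdot2^{-d}\,\mathbb E\operatorname{tr}A\ge-3\cdot2^{-d}\sqrt R .$$

Now take the inner product of (13) with $-H$. By (14) and the choice of $t_0$,

$$\psi(t_0)\le3\cdot2^{-d}\sqrt R+\sum_i\psi(t_0-s_i)\|A_i\|\le3\cdot2^{-d}\sqrt R+\tfrac12\psi(t_0).$$

Hence $\psi(4)\le\psi(t_0)\le6\cdot2^{-d}\sqrt R$. ∎

## 5. THE LOWER BOUND FOR ARBITRARY FORMULATIONS

We will plant solutions that improve on $S^0$, in a way that polynomials of low degree cannot detect. Each of the last few steps of the construction will supply a gain of order $\rho^3$. With enough steps, the total gain exceeds the bound of Lemma 6, even after noise is applied.

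Fix constants $\mu_0\ge1$ and $\ell$, to be chosen later. Using only $\mathcal F$, split $W_\nu$ into pairs $(a,a')$, which we index by $a$. For each $t$ with $\nu-\ell\le t<\nu$, split $O_t$ into $N_t/8$ pairs $(e,e')$, and attach to each pair a different vertex opened at step $t$. Call these triples *cells*, and let $N$ be their total number.

A pair $(a,a')$ is *switchable* for a cell if

$$J_{ae}=J_{a'e'}=-J_{ae'}=-J_{a'e}.$$

Given $\mathcal F$, for a fixed cell these events are independent. By Lemma 3(c), each has probability $1/8+o(1)$. So whp every cell $i$ has at least $m=\lfloor N_\nu/20\rfloor$ switchable pairs. Let $I_i$ consist of the first $m$ of them, and put $g_{ia}=J_{ae}$ for $a\in I_i$.

Negating the four entries preserves all block sums and all switchable pairs. Let $\mathcal G$ consist of $\mathcal F$, the sets $I_i$, and all entries outside the selected quadruples. Then, given $\mathcal G$, the $g_{ia}$ are independent uniform signs. Write $G(g)$ for the graph that they determine.

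Let $x=(v,f)$, where $v_a\in\{-1,1\}$ for each pair and $f_i\in\{-1,0,1\}$ for each cell. We obtain a $K$-set $S(x)$ from $S^0$ as follows.

- In each pair of $W_\nu$, exactly one vertex is open, and $y_a-y_{a'}=v_a$.
- A cell with $f_i=0$ is left unchanged.
- In a cell with $f_i\ne0$, close the attached vertex and open one of $e,e'$, so that $y_{e'}-y_e=f_i$.

Then

$$z_{G(g)}(S(x))=z_0(x)+\tfrac12\sum_if_i\sum_{a\in I_i}g_{ia}v_a, \tag{15}$$

where $z_0$ does not depend on $g$. Nor does $z_{G(g)}(S^0)$ depend on $g$.

For a cell $i$ from step $t$, put $\mu_i=\mu_02^{\nu-t}$ and $p_i=1/(4\mu_i^2)$. Let $v$ be uniform. Independently for each cell, let $f_i$ equal $1$ and $-1$ with probability $p_i/2$ each, and $0$ otherwise. With

$$E_i(\mu)=\prod_{a\in I_i}\big(1+\mu g_{ia}v_a/\sqrt m\big),$$

define the *planted density* $\Psi(g\mid x)=\prod_i\Psi_i$ by

$$\Psi_i=E_i(f_i\mu_i)\ \text{ if }f_i\ne0,\qquad \Psi_i=1+\frac{\operatorname{Re}E_i(\sqrt{-1})-1}{4(1-p_i)}\ \text{ if }f_i=0 .$$

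For large $n$ this is a probability density in $g$, since $\mu_i\le\sqrt m$, $p_i\le1/4$ and $|E_i(\sqrt{-1})|\le\exp(1/2)$. The second formula is chosen so that the average of $\Psi_i$ over $f_i$ has no terms of degree 1, 2 or 3. Let $\Psi^{\le2d}$ be the part of $\Psi$ of degree at most $2d$ in $g$.

**LEMMA 8.** *There is a constant $c>0$, depending on $\alpha$, $\mu_0$ and $\ell$, such that for large $n$, for $d=\lfloor c\rho^2\rfloor$, and for every real function $B(x)$,*

$$\mathbb E_g\big(\mathbb E_x[B(x)\Psi^{\le2d}(g\mid x)]\big)^2\le3(2d+1)\,\mathbb E_xB(x)^2 .$$

*Proof.* For fixed $v$, let $\mathcal L_v$ map a function $B(f)$ to $\mathbb E_f[B(f)\Psi(\,\cdot\mid v,f)]$. All norms and adjoints refer to the probability measures above. Let $\Pi_j$ be the projection on degree $j$ in $g$, and put $k_j(v,v')=\|\mathcal L_v^*\Pi_j\mathcal L_{v'}\|$.

The contribution of degree $j$ to the left side is at most

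$$\mathbb E_{v,v'}\big[k_j(v,v')\,\|B(v,\cdot)\|\,\|B(v',\cdot)\|\big].$$

Since $k_j$ is symmetric, it suffices to prove that $\mathbb E_{v'}k_j(v,v')\le3$ for all $v$ and all $j\le2d$.

Let $e_j$ be the $j$th elementary symmetric polynomial. The part of $\Psi_i$ of degree $j$ is $\gamma_{ij}(f_i)\,m^{-j/2}e_j((g_{ia}v_a)_{a\in I_i})$, where $\gamma_{i0}=1$ and, for $j\ge1$,

$$\gamma_{ij}(\pm1)=(\pm\mu_i)^j,\qquad\gamma_{ij}(0)=\frac{\operatorname{Re}(\sqrt{-1})^j}{4(1-p_i)} .$$

The functions $\gamma_{i1},\gamma_{i2},\gamma_{i3}$ have mean zero. Also $|\gamma_{ij}|\le\mu^j$, where $\mu=\max_i\mu_i$. For complex $\zeta$,

$$\sum_j\zeta^j\mathcal L_v^*\Pi_j\mathcal L_{v'}=\bigotimes_iM_i(\zeta),\qquad M_i(\zeta)=\sum_j\zeta^j\eta_{ij}\,\gamma_{ij}\gamma_{ij}^*, \tag{16}$$

where $\eta_{ij}=m^{-j}e_j((v_av'_a)_{a\in I_i})$.

Put $r_i=m^{-1}\sum_{a\in I_i}v_av'_a$ and $s_i=|r_i|+m^{-1/2}$. For complex $w$,

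$$\Big|\sum_j\eta_{ij}w^j\Big|=\prod_{a\in I_i}|1+wv_av'_a/m|\le\exp\big(|w||r_i|+|w|^2/2m\big).$$

Cauchy's estimate on the circle $|w|=1/s_i$ gives $|\eta_{ij}|\le5s_i^j$.

Since $N/m$ is bounded, we can fix a constant $\delta>0$ with $\delta\mu^2\le1/10$ and $6N\mu^8\delta^2\le m/8$.

Case 1 (all $s_i\le\delta$). Take $|\zeta|=1$. The term $j=0$ of $M_i$ is the projection on the constants. The terms $j=1,2,3$ act on the orthogonal complement of the constants and have total norm less than one. Hence

$$\|M_i(\zeta)\|\le1+6\mu^8s_i^4\le\exp(ms_i^2/8N).$$

Cauchy's estimate applied to (16) gives $k_j\le\prod_i\exp(ms_i^2/8N)$. By Hölder's inequality, the expectation of this product is at most

$$\max_i\mathbb E\exp(ms_i^2/8)\le \max_i\mathbb E\exp(1/4+mr_i^2/4)\le\sqrt2\exp(1/4)<2 .$$

Case 2 (some $s_i>\delta$). This has probability at most $2N\exp(-\delta^2m/8)$. Since $|\eta_{ij}|\le1/j!$, we always have $\|M_i(\zeta)\|\le\exp(|\zeta|\mu^2)$. So $k_j\le|\zeta|^{-j}\exp(N|\zeta|\mu^2)$. Take $|\zeta|$ to be a small constant, and then take $c$ small, so that this is at most $\exp(\delta^2m/16)$ for $j\le2d$. This case then contributes $o(1)$. ∎

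**THEOREM 2.** *Let $1/2<\alpha<1$, $K=\lfloor n^\alpha\rfloor$, $\rho=K\sqrt{(\ln n)/n}$ and $\Gamma>0$. There is a constant $c=c(\alpha,\Gamma)>0$ such that, for every sequence of semidefinite formulations $P$ of size $R\le\exp(c\,n^{2\alpha-1}/\ln n)$, almost all graphs satisfy*

$$Z_P(G)\ge Z(G)+\Gamma\rho^3 .$$

*Proof.* Whp $\mathcal G$ is such that the conclusions of Lemma 3 hold, the sets $I_i$ exist, and (6) holds simultaneously for all $y$ for more than half of the vectors $g$. Fix such a $\mathcal G$, and write $z^0=z_{G(g)}(S^0)$.

*The value of the planted solution.* Inequality (6) holds for some two vectors $g$ and $-g$. Since $\Phi$ is affine in $g$, it also holds when $g$ is replaced by zero. A vertex decided at step $t$, where $\nu-\ell\le t<\nu$, changes its status in $S(x)$ with probability at most $4^{t-\nu}/(4\mu_0^2)$. By (5) and (6),

$$\mathbb E_xz_0(x)\ge z^0-C\rho^3-C\ell\rho^3/\mu_0^2 .$$

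Under the planted density, the double sum in (15) has mean

$$\sum_ip_i\mu_i\sqrt m=\frac{\ell N_\nu\sqrt m}{32\mu_0}\ge\frac{c\,\ell\rho^3}{\mu_0}.$$

The constants in these two bounds and in Lemma 6 do not depend on $\mu_0$ or $\ell$. Put

$$z^*=\mathbb E_xz_0(x)+\tfrac12\exp(-4)\sum_ip_i\mu_i\sqrt m .$$

Choose $\mu_0$ so large that each of the $\ell$ steps contributes a net gain of at least a fixed positive multiple of $\rho^3$. Then choose $\ell$ so large that, by Lemma 6, whp

$$z^*\ge Z(G)+(\Gamma+3)\rho^3. \tag{17}$$

From here on, constants may depend on $\Gamma$.

*Factorization.* Since $P$ lies in the unit cube, changing one sign $g_{ia}$ changes $Z_P(G(g))$ by at most 2. There are $O(\rho^4)$ signs. Let $\bar Z=\mathbb E_gZ_P(G(g))$. The bounded differences inequality gives

$$\Pr_g\big(|Z_P(G(g))-\bar Z|>\rho^3\big)\le2\exp(-c\rho^2). \tag{18}$$

Put $z^+=\bar Z+\rho^3$, and call $g$ *good* if $Z_P(G(g))\le z^+$. Lemma 1 supplies matrices $B(x)$, and matrices $A(g)$ for good $g$, such that

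$$M(g,x):=z^+-z_{G(g)}(S(x))=\operatorname{tr}(A(g)B(x)).$$

Put $A(g)=0$ for the other $g$.

*Separation.* For a function $M'(g,x)$ define

$$\mathcal S(M')=\mathbb E_x\mathbb E_g\big[\Psi^{\le2d}(g\mid x)\,(T_4M')(g,x)\big],$$

where $T_4$ acts on $g$ and $d$ is given by Lemma 8. By (15), $M$ has degree one in $g$. Therefore $\mathcal S(M)=z^+-z^*$.

Also by (15), $M$ is a sum of at most $n^2$ products of a function of $g$ and a function of $x$, each factor bounded by $n^2$. Lemma 8, the Cauchy-Schwarz inequality and (18) show that setting $M$ to zero on the vectors $g$ that are not good changes $\mathcal S(M)$ by $o(1)$. Thus

$$z^+-z^*=\langle H,T_4A\rangle+o(1),\qquad H(g)=\mathbb E_x\big[\Psi^{\le2d}(g\mid x)B(x)\big].$$

If $h$ has degree at most $d$, then $hh^T$ has degree at most $2d$, and the truncation has no effect. Hence

$$\langle H,hh^T\rangle=\mathbb E_x\mathbb E_g\big[\Psi(g\mid x)\operatorname{tr}(B(x)h(g)h(g)^T)\big]\ge0 .$$

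Lemma 8, applied to each entry of $B$, gives $\|H\|\le n(R+1)$. Also $\|A\|\le n^2$. By Lemma 7,

$$\langle H,T_4A\rangle\ge-n^3(R+1)^{3/2}\exp(-c\rho^2/L^2).$$

Now $\rho^2/L^2=(1+o(1))\,n^{2\alpha-1}/\ln n$. So the right side tends to zero if the constant in the theorem is small enough, and then $z^+\ge z^*-o(1)$. By (17) and (18), whp

$$Z_P(G)\ge z^+-2\rho^3\ge Z(G)+\Gamma\rho^3 .$$

By Lemma 2, the conclusion carries over from the resampled graph to a uniformly chosen one. ∎

Theorems 1 and 2 together determine the size that exactness requires.

**COROLLARY 1.** *Fix $1/2<\alpha<1$ and $0<p<1$, and let $K=\lfloor n^\alpha\rfloor$. Let $R_n$ be the least size of a formulation that is exact on at least a fraction $p$ of the $n$-vertex graphs. Whether semidefinite formulations are allowed or only linear ones, for large $n$*

$$c\,n^{2\alpha-1}/\ln n\ \le\ \ln R_n\ \le\ C\,n^{2\alpha-1}\ln^8n .$$

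In this range of $K$, therefore, the exponent $2\alpha-1$ is lowered neither by semidefinite constraints nor by asking for exactness on only a small fixed fraction of the graphs.
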